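# HOW GOOD CAN A CONSISTENT SELECTION RULE BE? EXACT LIMITS FOR LINEAR INVERSE PROBLEMS WITH GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

A rule that selects a vector from each set defined by linear constraints is consistent if additional constraints satisfied by the selected vector leave it selected. We determine the smallest asymptotic mean squared error of consistent and continuous rules when the measurement matrix is Gaussian, its dimensions grow proportionally, and the unknown vector has i.i.d. components of finite positive variance. The measurements are either exact or have Gaussian errors; in the latter case the residual enters the rule only through its norm. The rules are not assumed to minimize anything. Nevertheless, the optimum is approached by minimizing sums of convex functions of the components, and it is given by a one-dimensional formula.

For exact measurements it follows that no such rule passes the Donoho–Tanner threshold of $\ell_1$-minimization for sparse vectors whose nonzero components have a symmetric atomless law. Further, least squares is optimal only for Gaussian components, and maximum entropy is optimal for no law on the positive half-line. The main tool is a finite-sample comparison of every such rule with a denoising problem, proved by counting faces of a randomly rotated cone.

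*AMS subject classifications.* Primary 62C05, 62J07; secondary 52A22, 94A12.

*Key words and phrases.* Selection rule, linear constraints, compressed sensing, conic intrinsic volumes, strong converse.

## 1. Introduction

Suppose that a vector $x\in R^n$ is to be reconstructed from $m<n$ linear measurements. The data confine it to the feasible set

$$L=\{v: Av=b\},\qquad b=Ax, \tag{1.1}$$

and a method of reconstruction selects one element of $L$. Csiszár (1991) asked which selection rules are good, and whether least squares and maximum entropy are the best. Seeing no general criterion for comparing them, he studied their logical properties instead. His first postulate was consistency: a new measurement that agrees with the present reconstruction should not change it. Together with continuity and two further postulates, distinctness and locality, this forces the rule to minimize a sum $\sum f_i(v_i)$.

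The theory of compressed sensing has since supplied a standard test. Let $A$ have independent standard Gaussian entries, let the components of $x$ be independent with law $\mu$, and measure the squared error per component as $m/n\to\delta$. In this paper we find the best performance in this test that is compatible with consistency and continuity alone.

These two postulates admit many rules. A rule may couple all the components, minimize a function that is not convex, or minimize no function at all. It may also be designed with full knowledge of $\mu$, $m$ and $n$. Our main result, Theorem 2, shows that the first three freedoms are of no use. The optimal error is an explicit number $D_*$, any smaller error has probability tending to 0, and Csiszár's local rules come arbitrarily close to $D_*$.

Thus locality costs nothing once consistency and continuity are accepted, but these two postulates can cost a great deal. If a fraction $\varepsilon$ of the components is nonzero, any $\delta>\varepsilon$ suffices to identify $x$. When the nonzero components have a symmetric atomless law, Theorem 3 shows that a consistent and continuous rule needs as many measurements as $\ell_1$-minimization. Theorem 4 answers the question about least squares and maximum entropy for this test.

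The key step is Theorem 1, which holds for fixed $x$, $m$ and $n$. Each reconstruction has a normal vector that plays the part of a gradient. A fixed combination of this normal and the direction of the error has density at most $\sqrt{\pi n}$ on the unit sphere, whatever the rule. It therefore inherits every property that a uniformly random direction has with exponentially high probability.

We also treat measurements with Gaussian errors,

$$b=Ax+\sqrt n\,\sigma\xi . \tag{1.2}$$

Here the rule selects a vector together with a bound on its residual, from the feasible set

$$K=\{(v,t): |b-Av|\le t\}. \tag{1.3}$$

Penalized least squares is of this form. Non-Gaussian matrices and other uses of the residual are not considered. The postulates are given in Section 2 and the results in Section 3. Section 4 contains the lemmas needed for the proofs in Section 5.

Earlier work concerns rules that minimize a convex function. The threshold of $\ell_1$-minimization is due to Donoho (2006) and Donoho and Tanner (2009). Amelunxen, Lotz, McCoy and Tropp (2014) located the threshold of exact recovery for any given convex function. For a given convex penalty, under various regularity conditions, the asymptotic error can be found by message passing [Bayati and Montanari (2011)] or by Gaussian comparison inequalities [Stojnic (2013); Thrampoulidis, Abbasi and Hassibi (2018)]. The second method leads to an auxiliary problem over a circular cone [cf. Bellec and Koriyama (2023)], and the same cone appears in our proof. Bean, Bickel, El Karoui and Yu (2013) and Advani and Ganguli (2016) optimized over separable convex functions under log-concavity.

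The closest result is that of Celentano and Montanari (2022). They bounded the error of least squares with a general convex penalty from below, subject to a width condition on the penalty. Their bound involves the best $n$-dimensional proximal denoiser, and they showed that it is attained when a Gaussian convolution of $\mu$ is log-concave. The form of (2.3) below is theirs. Celentano (2021) showed that symmetric convex penalties behave like separable ones. For i.i.d. components, Theorem 2 dispenses with the width condition, with convexity and with the penalty itself, and it establishes the optimum for every $\mu$ of finite positive variance.

Two ingredients are borrowed from elsewhere. The face counting in Lemma 2 is modeled on the kinematic formulas for convex cones [Glasauer (1995); Amelunxen and Lotz (2017)]; our observation is that consistency can take the place of the second cone. The integral in (3.3) is the antitonic information that Feng, Kao, Xu and Samworth (2024) found in convex regression with fixed dimension.

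## 2. Preliminaries, postulates

Throughout, $n\ge3$ and the basic set $S$ is an open convex subset of $R^n$, for example $R^n$ or the positive orthant. A *subspace* is a nonvoid intersection of $S$ with an affine subspace; lines and hyperplanes are understood in the same way. We write $|\cdot|$ for the Euclidean norm, $U_n$ for the uniform distribution on the unit sphere of $R^n$, and $\gamma_n$ for the standard Gaussian distribution.

**Definition 1.** A *selection rule* assigns to each subspace $L$ a point $\Pi(L)\in L$. It is *semiregular* if it satisfies:

(i) (consistency) $L'\subset L$ and $\Pi(L)\in L'$ imply $\Pi(L')=\Pi(L)$;

(ii) (continuity) $\Pi$ is continuous on the subspaces of each fixed dimension.

We put $v^0=\Pi(S)$. By (i), every subspace that contains $v^0$ selects it.

These are the axioms of a regular rule in Csiszár (1991), with distinctness omitted. About his regular local rules we need only that they include the minimization of $\sum f_i(v_i)$ on $S=R^n$ whenever each $f_i'$ is increasing and bi-Lipschitz.

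**Example 1.** A continuous, strictly quasiconvex function on $R^n$ that tends to infinity generates a semiregular rule by minimization. So does the $I$-divergence $\sum\{v_i\log(v_i/u)-v_i+u\}$, $u>0$, on the positive orthant. We call the latter a *maximum entropy rule*.

**Example 2.** Let $M:R^n\to R^n$ be continuous, with $(M(v)-M(v'))\cdot(v-v')\ge c|v-v'|^2$ for some $c>0$. Selecting the point $v\in L$ at which $M(v)$ is orthogonal to $L$ gives a semiregular rule. Here $M$ need not be a gradient.

**Definition 2.** A unit vector $g$ is a *normal* of $\Pi$ at $v\ne v^0$ if the hyperplane through $v$ orthogonal to $g$ selects $v$, and $g\cdot(v-v^0)>0$.

For the problem (1.2), let $\Pi$ be a semiregular rule with basic set $R^{n+1}$. For a closed half-space $H$, let $\Pi(H)$ be $\Pi(R^{n+1})$ if this point lies in $H$, and $\Pi(\partial H)$ otherwise. The set (1.3) is the intersection of the half-spaces

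$$H_\lambda=\{(v,t):\lambda\cdot(b-Av)\le t\},\qquad |\lambda|\le1 . \tag{2.1}$$

Consistency then dictates the following extension.

**Definition 3.** A vector $\lambda$ with $|\lambda|\le1$ is a *multiplier* if $\Pi(H_\lambda)\in K$. In this case we put $\Pi(K)=\Pi(H_\lambda)$.

The corollary of Lemma 1 shows that this defines exactly one point. If $\Pi$ is generated by a differentiable strongly convex function, that point is the minimizer of the function on $K$.

From now on, $A$ and $\xi$ have independent standard Gaussian entries and are independent of $x$. The rule is nonrandom. In the *exact case* $\sigma=0$ we assume that $x\in S$ almost surely and put $\hat v=\Pi(L\cap S)$. In the *noisy case* $\sigma>0$ we put $(\hat v,\hat t)=\Pi(K)$. In both cases the error is $h=\hat v-x$. The possible normals and multipliers form compact sets with closed graphs, so they can be chosen Borel measurably. We fix any such choice.

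Let $\mu$ have finite variance $V>0$, and let $(X,Z)$ have law $\nu=\mu\otimes\gamma_1$. A subset of the plane is *monotone* if $(y-y')(r-r')\ge0$ for any two of its points.

**Definition 4.** For $\tau\ge0$, let $\mathcal C_\tau$ consist of those $R\in L^2(\nu)$ for which the law of $(X+\tau Z,R)$ has monotone support. Put

$$\rho(\tau)=\inf\{E(Z-R)^2: R\in\mathcal C_\tau\}, \tag{2.2}$$

$$\tau_*=\inf\{\tau>0:\rho(\tau)+\sigma^2/\tau^2\le\delta\},\qquad D_*=\delta\tau_*^2-\sigma^2 . \tag{2.3}$$

The best affine function of $X+\tau Z$ gives

$$\rho(\tau)\le V/(V+\tau^2), \tag{2.4}$$

so $\tau_*$ is finite.

## 3. Statement of results

In the first theorem $x$ is a fixed vector.

**Theorem 1.** *Let $\Pi$ be semiregular.*

(i) *In the exact case, let $1\le m<n$ and $x\neq v^0$. Almost surely, the row space of $A$ contains a normal $g$ at $\hat v$. For every Borel set $B$,*

$$\Pr\Big\{h\ne0,\ \sqrt{\tfrac mn}\,\frac h{|h|}+\sqrt{1-\tfrac mn}\;g\in B\Big\}\le\sqrt{\pi n}\;U_n(B). \tag{3.1}$$

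(ii) *In the noisy case, let $m\geq 1$, $\tilde A=(A,\xi)$ and $\tilde h=(h,-\sqrt n\sigma)$. Let $\Omega$ be the event that $\Pi(K)$ differs from the two nonrandom points $\Pi(R^{n+1})$ and $\Pi(H_0)$. On $\Omega$ the multiplier is nonzero, and*

$$\tilde z=\sqrt m\,\frac{\tilde h}{|\tilde h|}+\frac{\tilde A^T\lambda}{|\lambda|}\quad\text{satisfies}\quad \Pr\{\Omega,\ \tilde z\in B\}\le2\sqrt{\pi m}\;\gamma_{n+1}(B). \tag{3.2}$$

Part (i) says that moving $\hat v$ a suitable distance along its normal produces $x$ plus a vector that resembles white noise of variance $|h|^2/m$.

In the remaining theorems, the components of $x$ are independent with law $\mu$, and $m/n\to\delta$. We assume $0<\delta<1$ in the exact case and $0<\delta<\infty$ in the noisy case.

**Theorem 2.** (i) *For every $D<D_*$,*

$$\sup_\Pi\Pr\{|h|^2\le nD\}\to0,$$

*where the supremum is over all semiregular rules.*

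(ii) *For every $D>D_*$ there are a function $f$ with increasing bi-Lipschitz derivative and a constant $\kappa>0$ with the following property. For the regular local rule generated by $\sum f(v_i)$ in the exact case, and by $\sum f(v_i)+t^2/(2\kappa n)$ in the noisy case, $|h|^2/n\to D$ in probability and in mean.*

*Consequently $\inf_\Pi E|h|^2/n\to D_*$.*

The number $D_*$ is easy to compute. For $\tau>0$, let $p_\tau$ and $F_\tau$ be the density and distribution function of $X/\tau+Z$. Let $\hat I_\tau$ be the least concave majorant of $I_\tau=p_\tau\circ F_\tau^{-1}$ on $[0,1]$. Lemma 3 shows that

$$\rho(\tau)=1-\int_0^1\hat I_\tau'(u)^2\,du. \tag{3.3}$$

Rules such as $\ell_1$-minimization are not continuous on all subspaces, but they are limits of semiregular rules.

**Corollary.** *Let $f_n$ be arbitrary closed proper convex functions on $R^n$. Consider the minimization of $f_n(v)$ subject to $Av=b$ in the exact case, and of $f_n(v)+|b-Av|^2$ in the noisy case. For $D<D_*$, the probability that there is a unique minimizer and that its squared error is at most $nD$ tends to 0.*

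**Theorem 3.** *In the exact case, $D_*=0$ if and only if $\delta\ge\rho(0)$. Suppose that the only atom of $\mu$ is at 0, of mass $1-\varepsilon$, and that $\mu$ gives masses $\varepsilon_+$ and $\varepsilon_-$ to the two open half-lines. Then*

$$\rho(0)=\varepsilon+\sum_{\pm}\ \inf_{s\ge0}\big\{\varepsilon_\pm s^2+(1-\varepsilon)E(Z-s)_+^2\big\}. \tag{3.4}$$

For $\varepsilon_+=\varepsilon_-$ this becomes

$$\delta_{\rm DT}(\varepsilon)=\min_{s\ge0}\big\{\varepsilon(1+s^2)+(1-\varepsilon)E(|Z|-s)_+^2\big\},$$

the threshold above which $\ell_1$-minimization recovers $x$ with probability tending to 1 [cf. Amelunxen, Lotz, McCoy and Tropp (2014), Section 4].

**Corollary.** *Let $\mu$ be as in Theorem 3, with $\varepsilon_+=\varepsilon_-$, and let $\delta<\delta_{\rm DT}(\varepsilon)$. Then there is $D>0$ such that every sequence of semiregular rules has $|h|^2>nD$ with probability tending to 1.*

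**Remark.** Neither postulate alone has this effect. Selecting a vector with the fewest nonzero components, with ties broken by a fixed well-ordering, is consistent and succeeds for every $\delta>\varepsilon$. By the theorems of Lusin and Tietze, followed by orthogonal projection on $L$, continuous rules can imitate this success.

**Theorem 4.** *Consider the exact case.*

(i) *Least squares with the best nonrandom prior guess has limiting mean squared error $(1-\delta)V$. This equals $D_*$ if and only if $\mu$ is Gaussian.*

(ii) *If $\mu$ is concentrated on $(0,\infty)$, then for each fixed $u>0$ the maximum entropy rule has $\liminf E|h|^2/n>D_*$.*

## 4. Basic lemmas

Part (i) of the first lemma is Lemma 1 of Csiszár (1991). Part (ii) says that the normals are strictly pseudomonotone [cf. Karamardian (1976)].

**Lemma 1.** *Let $\Pi$ be semiregular.*

(i) *Every subspace $L\neq S$ lies in a hyperplane that selects $\Pi(L)$.*

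(ii) *If $g$ and $g'$ are normals at distinct points $v$ and $v'$, then*

$$\min\{g\cdot(v'-v),\ g'\cdot(v-v')\}<0. \tag{4.1}$$

*Proof.* (i) If $\dim L\le n-2$, take orthonormal vectors $p,q$ orthogonal to $L$. Let $L_s$ be spanned by $L$ and the direction $u_s=p\cos s+q\sin s$. The continuous function $u_s\cdot(\Pi(L_s)-\Pi(L))$ takes opposite values at $s=0$ and $s=\pi$, so it has a zero. There $\Pi(L_s)\in L$, and hence $\Pi(L_s)=\Pi(L)$. Repeat until a hyperplane is reached.

(ii) We first show that for every line $\ell$ through $v$,

$$\Pi(\ell)\ne v\quad\text{implies}\quad g\cdot(\Pi(\ell)-v)<0 . \tag{4.2}$$

Let $H$ be the hyperplane through $v$ orthogonal to $g$, and let $H'$ be any hyperplane containing $\ell$. If $\Pi(H')\in H$, consistency gives $\Pi(H')=\Pi(H\cap H')=v$, and then $\Pi(\ell)=v$. Thus $\Pi(H')\notin H$.

The hyperplanes containing $\ell$ form a connected family, so their selections all lie on one side of $H$. One of them selects $\Pi(\ell)$, by (i). Since $n\ge3$, one of them contains $v^0$ and selects it. This proves (4.2).

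Now let $\ell$ join $v$ and $v'$, and write $\Pi(\ell)=v+s(v'-v)$. If $g\cdot(v'-v)\ge0$, then (4.2) gives $s\le0$. If $g'\cdot(v-v')\ge0$, it gives $s\ge1$. These cannot both hold. □

**Corollary.** *In Definition 3, multipliers exist and all give the same point. If $\Pi(K)\ne\Pi(R^{n+1})$, then a positive multiple of $(A^T\lambda,1)$ is a normal at $\Pi(K)$, and*

$$b-A\hat v=\hat t\lambda,\qquad |\lambda|=1\ \text{ if }\ \hat t>0. \tag{4.3}$$

*Proof.* The point $(v_\lambda,t_\lambda)=\Pi(H_\lambda)$ is continuous in $\lambda$. By Brouwer's theorem, some $\lambda$ is the point of the unit ball nearest to $\lambda+b-Av_\lambda$. For this $\lambda$,

$$|b-Av_\lambda|=\lambda\cdot(b-Av_\lambda)\le t_\lambda,$$

so it is a multiplier.

If $\Pi(R^{n+1})\in K$, every $H_\lambda$ selects this point. Otherwise the point given by a multiplier lies on $\partial H_\lambda$, and the inner unit normal of $H_\lambda$ is a normal there. Two such points lie in each other's half-spaces, so they coincide by (4.1). Finally, (4.3) follows from $\hat t=\lambda\cdot(b-A\hat v)\le|b-A\hat v|\le\hat t$. □

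We next recall some facts about conic intrinsic volumes [Schneider and Weil (2008), Section 6.5; Amelunxen, Lotz, McCoy and Tropp (2014), Section 5 and Appendix D]. Let $C\subset R^d$ be a pointed polyhedral cone with nonvoid interior, and let $C^*=\{g:g\cdot c\ge0\text{ for all }c\in C\}$. For a face $F$, let $\beta(F)$ be the fraction of the unit sphere of $\operatorname{span}F$ that lies in $F$. Let $\beta^*(F)$ be the fraction of the unit sphere of $F^\perp$ that lies in $C^*$. The intrinsic volumes

$$\mathsf v_k(C)=\sum_{\dim F=k}\beta(F)\beta^*(F),\qquad 0<k<d,$$

extend continuously to closed convex cones. For the circular cone $C_\theta=\{c:c_1\ge|c|\cos\theta\}$,

$$\mathsf v_k(C_\theta)=\frac{\Gamma(d/2)\,\sin^{k-1}\theta\,\cos^{d-k-1}\theta}{2\,\Gamma((k+1)/2)\,\Gamma((d-k+1)/2)} . \tag{4.4}$$

**Lemma 2.** *Let $G$ be a standard Gaussian $m\times d$ matrix, $1\le m<d$. Suppose that on a Borel set $\Omega$ of matrices we are given, measurably, a nonzero $h\in\ker G$ and a unit vector $g\perp\ker G$. Suppose that for any two matrices in $\Omega$,*

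$$h\ne h'\quad\text{implies}\quad\min\{g\cdot h',\ g'\cdot h\}<0. \tag{4.5}$$

*Then $w=\sqrt{m/d}\;h/|h|+\sqrt{1-m/d}\;g$ satisfies*

$$\Pr\{\Omega,\ w\in B\}\le2\sqrt{\pi m(d-m)/d}\;U_d(B).$$

*Proof.* The kernel $N$ of $G$ is uniformly distributed among the linear subspaces of dimension $k=d-m$. We may represent $G$ as a function of $N$ and an independent random variable. After conditioning on the latter, $\Omega$, $h$, $g$ and $w$ depend on $N$ only. By inner regularity we may take $B$ closed.

Let $\cos^2\theta=m/d$, $0<\theta<\pi/2$, and choose a polyhedral cone with $C_{\theta-\epsilon}\subset C\subset C_\theta$. Let $Q$ be a uniformly random orthogonal matrix. For each $k$-dimensional face $F$ of $C$ put $N_F=Q\operatorname{span}F$, and consider the event

$$\mathcal A_F=\{N_F\in\Omega,\ \ w(N_F)\in B,\ \ h(N_F)\in Q\operatorname{relint}F,\ \ g(N_F)\in QC^*\}.$$

These events are disjoint. Indeed, if two of them occurred, the two vectors $h$ would be distinct points of $QC$, while both vectors $g$ would lie in $QC^*$. This contradicts (4.5).

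Given $N_F$, the restrictions of $Q$ to $\operatorname{span}F$ and to $F^\perp$ are independent, uniformly random isometries onto $N_F$ and $N_F^\perp$. Hence

$$\Pr(\mathcal A_F)=\beta(F)\beta^*(F)\Pr\{\Omega,\ w\in B\}.$$

On $\mathcal A_F$, the axis $Qe_1$ of the cone satisfies

$$w(N_F)\cdot Qe_1\ge\cos^2\theta+\sin\theta\sin(\theta-\epsilon)\ge1-\epsilon .$$

Thus $Qe_1$ lies in the closed $\sqrt{2\epsilon}$-neighborhood $B_\epsilon$ of $B$. Summing over the faces, we obtain

$$\mathsf v_k(C)\Pr\{\Omega,\ w\in B\}\le U_d(B_\epsilon).$$

Let $\epsilon\to0$. The inequalities $\Gamma(s)\ge\sqrt{2\pi}\,s^{s-1/2}e^{-s}$ and $\Gamma(s+\frac12)\le\sqrt{2\pi}\,s^se^{-s}$, applied to (4.4), give $\mathsf v_k(C_\theta)\ge(2\sqrt{\pi d}\,\sin\theta\cos\theta)^{-1}$. This is the asserted constant. □

Call $\chi:R^2\to[0,1]$ a *weight* if it is continuous, has compact support and satisfies $E\chi(X,Z)>0$. With $Y=X+\tau Z$, put $\bar y=E(\chi Y)/E\chi$.

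**Lemma 3.** (i) *A variable $R\in L^2(\nu)$ belongs to $\mathcal C_\tau$ if and only if*

$$E\{\chi R\,(Y-\bar y)\}\ge0\quad\text{for every weight }\chi . \tag{4.6}$$

(ii) *For $\tau>0$, the infimum (2.2) is attained at a unique $R=r_\tau(X/\tau+Z)$. The function $r_\tau$ is nondecreasing and 1-Lipschitz. Moreover, $ER=0$, $EZR=ER^2=1-\rho(\tau)$, and (3.3) holds. If $r_\tau$ is strictly increasing, it equals $-p_\tau'/p_\tau$.*

(iii) *On $(0,\infty)$ the function $\rho$ is strictly decreasing and upper semicontinuous, with values in $(0,1)$. Also $\rho(\tau)\uparrow\rho(0)$ as $\tau\downarrow0$.*

*Proof.* (i) Condition (4.6) says that $Y$ and $R$ have nonnegative covariance under the law $\chi\nu/E\chi$. This holds when their support is monotone. Conversely, (4.6) extends by approximation to bounded measurable $\chi\ge0$ of bounded support. If two points of the support violate monotonicity, choose such a $\chi$ that puts equal masses on bounded parts of the preimages of small neighborhoods of these points. The covariance is then negative.

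(ii) A monotone set is the graph of a nondecreasing function, except over countably many abscissas. Hence for $\tau>0$ the members of $\mathcal C_\tau$ are the variables $k(W)$, where $W=F_\tau(X/\tau+Z)$ is uniform and $k\in L^2(0,1)$ is nondecreasing.

Put $k_\tau=-\hat I_\tau'$. Both $I_\tau$ and $\hat I_\tau$ vanish at 0 and 1. For bounded $k$, integration by parts gives

$$EZk(W)=\int I_\tau\,dk\le\int\hat I_\tau\,dk=Ek_\tau(W)k(W). \tag{4.7}$$

Equality holds for truncations of $k_\tau$, because $k_\tau$ increases only on the contact set $\{I_\tau=\hat I_\tau\}$. These truncations therefore have norm at most 1, so $k_\tau\in L^2$. Thus (4.7) extends to all nondecreasing $k\in L^2$, with equality for $k_\tau$. This identifies $k_\tau(W)$ as the projection of $Z$ on the convex cone $\mathcal C_\tau$, and gives (3.3) and the moment identities.

The function $r_\tau=k_\tau\circ F_\tau$ is continuous. It equals $s_\tau=-p_\tau'/p_\tau$ at the points corresponding to the contact set, and is locally constant elsewhere. Since

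$$s_\tau'(y)=1-\tau^{-2}\operatorname{Var}(X\mid X/\tau+Z=y)<1, \tag{4.8}$$

the remaining assertions follow.

(iii) We use a special case of a result of Lewis and Thompson (1981), which is easily checked directly. Let $q_a(u)$ be the $u$-quantile of $aX+Z$. Then $\partial_aq_a=E(X\mid aX+Z=q_a)$, and therefore

$$\partial_a\log\partial_uq_a=a\operatorname{Var}(X\mid aX+Z=q_a)>0 .$$

As $\partial_uq_{1/\tau}=1/I_\tau$, we have $I_{\tau'}>I_\tau$ on $(0,1)$ whenever $\tau'>\tau$. Using $k_\tau$ as a competitor at $\tau'$, the first equality in (4.7) gives $\rho(\tau')<\rho(\tau)$. Together with (2.4), this shows that $0<\rho<1$. By (ii), $\rho$ is an infimum of the continuous functions $\tau\mapsto E\{Z-r(X/\tau+Z)\}^2$ with $r$ nondecreasing and Lipschitz. Hence it is upper semicontinuous.

Let $R\in\mathcal C_0$, and let $M$ be a maximal monotone graph containing the support of $(X,R)$. There is a unique $R_\tau$ with $(X+\tau(Z-R_\tau),R_\tau)\in M$, and it is a nondecreasing function of $X+\tau Z$. Monotonicity of $M$ gives $(R_\tau-R)(Z-R_\tau)\ge0$, so $|Z-R_\tau|\le|Z-R|$. Thus $\rho(\tau)\le\rho(0)$.

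Finally, a weak limit of the minimizers as $\tau\downarrow0$ satisfies (4.6) with $\tau=0$. Hence $\rho(0)\le\lim\rho(\tau)$. □

The last lemma turns the inequality (4.1) in high dimension into monotonicity in one dimension.

**Lemma 4.** *For infinitely many $n$, let $x,z,r\in R^n$, $\tau_n\ge0$ and $t_n\in R$ be random, and put $v=x+\tau_n(z-r)$. Let $\Omega_n$ be events whose probabilities are bounded away from 0. Suppose that, for a constant $c$:*

(a) $\Pr\{\Omega_n,\ (x,z)\in B\}\le c\sqrt n\,\nu^n(B)$ *for all Borel sets $B$;*

(b) *$|r|^2/n$, $\tau_n$ and $|t_n|/n$ are at most $c$ on $\Omega_n$;*

(c) *any two outcomes in $\Omega_n$ satisfy*

$$\min\{r\cdot(v'-v)+t_n'-t_n,\ \ r'\cdot(v-v')+t_n-t_n'\}\le0 .$$

*Then along a subsequence there are outcomes in $\Omega_n$ for which $\tau_n\to\tau$, $|z-r|^2/n\to l$, and the empirical law of the triples $(x_i,z_i,r_i)$ converges weakly to the law of some $(X,Z,R)$. Here $(X,Z)$ has law $\nu$, and*

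$$\rho(\tau)\le E(Z-R)^2\le l. \tag{4.9}$$

*Proof.* Under $\nu^n$, it is exponentially unlikely that the empirical law of the pairs $(x_i,z_i)$ lies outside a given neighborhood of $\nu$, or that $|z|^2>2n$. By (a), the same is true on $\Omega_n$.

Consider the random element that consists of the empirical law of the triples and the four numbers $\tau_n$, $t_n/n$, $|r|^2/n$ and $|z-r|^2/n$. Its conditional laws given $\Omega_n$ are tight. Take a weak limit and a point in the support of that limit. Along a subsequence there are events $\Omega_n'\subset\Omega_n$, of probability at least $1/n$, on which the element converges uniformly to this point. This defines $(X,Z,R)$, $\tau$ and $l$. The second inequality in (4.9) follows from Fatou's lemma.

Put $y=x+\tau z$. For two outcomes in $\Omega_n'$ we have $t_n'-t_n=o(n)$ and $|r|^2-r\cdot r'\ge-o(n)$. Also

$$r\cdot(v'-v)=r\cdot(y'-y)+\tau(|r|^2-r\cdot r')+o(n).$$

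Thus (c) gives, uniformly on $\Omega_n'$,

$$\min\{r\cdot(y'-y),\ r'\cdot(y-y')\}\le o(n). \tag{4.10}$$

We claim that $R$ satisfies (4.6). Suppose instead that $E\{\chi R(\bar y-Y)\}=2\eta>0$ for some weight $\chi$.

Draw $\omega=(x,z)$ from $\nu^n$, and obtain $\omega'$ as follows. Independently for each $i$, with probability $\chi(\omega_i)$, replace $\omega_i$ by a fresh draw from $\chi\nu/E\chi$. Given the set of replaced indices and the values at the other indices, $\omega$ and $\omega'$ are independent and identically distributed.

Let $B_n$ be the set on which the measure $\Pr\{\Omega_n',(x,z)\in\cdot\}$ has positive density with respect to $\nu^n$. By (a) and Jensen's inequality,

$$\Pr\{\omega\in B_n,\ \omega'\in B_n\}\ge\nu^n(B_n)^2\ge c^{-2}n^{-3}. \tag{4.11}$$

When $\omega\in B_n$, complete it to an outcome in $\Omega_n'$ by drawing from the conditional law given $\Omega_n'$ and $(x,z)=\omega$. Do the same for $\omega'$, with independent randomization.

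Given $\omega$ and $r$, the variables $y_i'-y_i$ are independent and uniformly bounded, with means $\chi(\omega_i)(\bar y-y_i)$. Since the empirical law converges and $|r|^2\le cn$,

$$\sum r_i\,\chi(\omega_i)(\bar y-y_i)=(2\eta+o(1))\,n .$$

By Hoeffding's inequality, the event $\{\omega\in B_n,\ r\cdot(y'-y)\le\eta n\}$ has exponentially small probability. So has the event with the two copies interchanged. In view of (4.11), some pair of outcomes violates (4.10). This proves the claim.

The variable $\bar R=E(R\mid X,Z)$ also satisfies (4.6), so $\bar R\in\mathcal C_\tau$. Hence $\rho(\tau)\le E(Z-\bar R)^2\le E(Z-R)^2$. □

## 5. Proof of the main results

**Proof of Theorem 1.** (i) Almost surely $Av^0\ne Ax$, so $\hat v\ne v^0$. The hyperplane given by Lemma 1(i) then misses $v^0$. One of its two unit normal vectors is therefore a normal at $\hat v$, and it lies in the row space of $A$. Since $g\cdot h=0$, (4.1) gives (4.5). Apply Lemma 2 with $d=n$ and use $4m(n-m)\le n^2$.

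(ii) On $\Omega$ we have $\lambda\ne0$, since $\Pi(K)\ne\Pi(H_0)$. We embed the problem in an exact one of large dimension $d=n+1+M$.

Let $G=(G_1,G_2)$ be standard Gaussian, with blocks of $n+1$ and $M\ge m$ columns. Put

$$T=(G_2G_2^T/M)^{-1/2},\qquad \tilde A=TG_1,\qquad W=TG_2/\sqrt M .$$

The rows of $W$ are orthonormal. Apply the rule to the data formed from this $\tilde A=(A,\xi)$. On $\Omega$, (4.3) reads $\tilde A\tilde h=-\hat t\lambda$. Hence the vectors

$$h_M=\big(\tilde h,\ \hat t\,W^T\lambda/\sqrt M\big),\qquad g_M=\big(\tilde A^T\lambda,\ \sqrt M\,W^T\lambda\big)$$

lie in the kernel and in the row space of $G$, respectively. Both are nonzero.

For two matrices $G$ and $G'$ giving outcomes in $\Omega$, we have by (4.3)

$$g_M\cdot h_M'=g_M\cdot(h_M'-h_M)=A^T\lambda\cdot(\hat v'-\hat v)+\hat t'\,(W^T\lambda)\cdot(W'^T\lambda')-\hat t .$$

This is at most $A^T\lambda\cdot(\hat v'-\hat v)+\hat t'-\hat t$. If the two selected pairs differ, (4.5) follows from Lemma 1(ii) and its corollary. If they agree but $h_M\ne h_M'$, then $\hat t>0$, and $W^T\lambda$ and $W'^T\lambda'$ are distinct unit vectors. In that case the displayed expression is negative.

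Lemma 2 therefore applies to $h_M$ and $g_M/|g_M|$, with a constant at most $2\sqrt{\pi m}$. The first $n+1$ components of $\sqrt d\,w$ are

$$\frac{\sqrt m\,\tilde h}{(|\tilde h|^2+\hat t^2/M)^{1/2}}+\frac{\sqrt{d-m}\;\tilde A^T\lambda}{(|\tilde A^T\lambda|^2+M|\lambda|^2)^{1/2}} .$$

This is a function of $\tilde A$ that converges pointwise to $\tilde z$ as $M\to\infty$. Since $T\to I$ in probability and $T$ is independent of $G_1$, the law of $\tilde A$ tends to the standard Gaussian law in total variation. Under $U_d$, the first $n+1$ components multiplied by $\sqrt d$ converge in law to $\gamma_{n+1}$. Passing to the limit against nonnegative bounded continuous functions gives (3.2). □

It is convenient to write both parts of Theorem 1 in the form

$$\hat v=x+\tau_n(z-r). \tag{5.1}$$

In the exact case, let $w$ be the unit vector in (3.1), and let $\zeta$ be the length of an independent standard Gaussian $n$-vector. Put

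$$z=\zeta w,\qquad r=\zeta\sqrt{1-m/n}\;g,\qquad\tau_n=\sqrt{n/m}\,|h|/\zeta . \tag{5.2}$$

Then $z\cdot r=|r|^2$ and $|z-r|^2=\zeta^2m/n$. In the noisy case, let $z$ consist of the first $n$ components of $\tilde z$, and put

$$r=A^T\lambda/|\lambda|,\qquad\tau_n^2=(|h|^2+n\sigma^2)/m. \tag{5.3}$$

Then $|z-r|^2=m-n\sigma^2/\tau_n^2$. In both cases, on the event specified in Theorem 1, the law of $z$ given $x$ is at most a constant times $\sqrt n\,\gamma_n$.

**Proof of Theorem 2.** (i) Suppose that for some $0\le D<D_*$ and some rules, $\Pr\{|h|^2\le nD\}$ stays away from 0 along a subsequence. We split this event into finitely many parts. Along a further subsequence, one part has probability bounded away from 0, and we derive a contradiction for each part.

Consider first the exact case. The event $x=v^0$ can be ignored, since $\mu$ is not a point mass.

On the part where $h\ne0$, use (5.2), with $t_n=0$ and the harmless restriction $|\zeta^2-n|\le n^{3/4}$. Condition (a) of Lemma 4 follows from Theorem 1, and (c) follows from (4.1). The lemma yields $\tau\ge0$ with $\delta\tau^2\le D$ and $\rho(\tau)\le\delta$. As $\rho$ is nonincreasing on $[0,\infty)$, we get $\tau_*\le\tau$. This contradicts $D<D_*$.

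On the part where $h=0$, we use the escape theorem of Gordon (1988). It states that a uniformly random linear subspace of codimension $k$ meets a compact subset $\mathcal N$ of the unit sphere with probability at most

$$\exp\Big\{-\tfrac12\Big(\sqrt k-1-E\max_{g\in\mathcal N}g\cdot z\Big)_+^2\Big\},\qquad z\sim\gamma_n .$$

Let $\mathcal N(x)$ be the set of normals at $x$, and let $k=n-m$. If $h=0$, the row space of $A$ meets $\mathcal N(x)$. For some $c>0$, the vectors $x$ with $\Pr\{h=0\mid x\}\ge c$ have probability at least $c$. For these $x$, the expected maximum above is at least $\sqrt k-O(1)$.

Now take $z\sim\gamma_n$ independent of $x$, and let $g$ maximize $g\cdot z$ on $\mathcal N(x)$. Put $r=\sqrt k\,g$ and $\tau_n=t_n=0$. By Gaussian concentration, $|z-r|^2\le m+o(n)$ on an event of probability bounded away from 0. Lemma 4 applies, by (4.1), and gives $\rho(0)\le\delta$. Then $D_*=0$, a contradiction.

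In the noisy case we may assume that the operator norm of $\tilde A$ is $O(\sqrt n)$. Split $\Omega$ into the parts $\hat t=0$ and $\hat t>0$, and use (5.3) with $t_n=\hat t$. Conditions (a) and (b) hold by Theorem 1 and the norm bound. Condition (c) follows from Lemma 1(ii) and its corollary, because $t_n'=t_n$ on the first part and $|\lambda|=1$ on the second.

Outside $\Omega$ there are two further parts, on each of which $\hat v$ is a fixed vector. There take $z\sim\gamma_n$ independent of the data, $\tau_n$ as in (5.3), $r=z-h/\tau_n$ and $t_n=0$, and restrict to $|z|^2\le2n$. Then (c) is trivial, since $v'=v$.

On each of the four parts, Lemma 4 yields $\tau>0$ with

$$\delta\tau^2-\sigma^2\le D,\qquad\rho(\tau)\le\delta-\sigma^2/\tau^2 .$$

The second inequality gives $\tau\ge\tau_*$, and then the first contradicts $D<D_*$.

(ii) Write $D=\delta\tau^2-\sigma^2$ with $\tau>\tau_*$, and put $J=1-\rho(\tau)$. By Lemma 3(iii), $1-J<\delta-\sigma^2/\tau^2$. Let $\alpha=1-\delta$ in the exact case and $\alpha=J$ in the noisy case. Then $0<\alpha\le J<1$.

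In both cases $R=(\alpha/J)\,r_\tau(X/\tau+Z)$ satisfies $EZR=\alpha$ and $E(Z-R)^2<\delta-\sigma^2/\tau^2$. For a small $\epsilon>0$ and a suitable constant $c$, the function

$$\psi(y)=(1-\epsilon)(\alpha/J)\,r_\tau(y)+\epsilon\alpha y+c$$

therefore gives a variable $R=\psi(X/\tau+Z)$ with

$$EZR=\alpha,\qquad E(Z-R)^2=\delta-\sigma^2/\tau^2 . \tag{5.4}$$

The slope of $\psi$ is bounded away from 0 and 1. Thus $f'(\tau(y-\psi(y)))=\psi(y)$ defines an increasing bi-Lipschitz function $f'$. In the noisy case take $\kappa=\tau(\delta-1+J)>0$.

Apply Theorem 1 to the resulting rule. The event specified there has probability tending to 1. Indeed, in the exact case $h=0$ requires the gradient at $x$ to lie in the row space of $A$, which has probability 0 unless $x=v^0$. In the noisy case $\Omega$ fails only if the nonrandom minimizer of $\sum f(v_i)$ fits the data exactly.

With $z$ as in (5.1), define

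$$r_i^\circ=\psi(x_i/\tau+z_i),\qquad h^\circ=\tau(z-r^\circ),$$

so that $f'(x_i+h_i^\circ)=r_i^\circ$. For fixed $x$, the norms $|z|$, $|r^\circ|$ and $|z-r^\circ|$ are 1-Lipschitz functions of $z$. By Gaussian concentration and Theorem 1, with probability tending to 1 they differ by at most $n^{1/4}$ from their means under $\gamma_n$. They therefore obey the same laws of large numbers as if $z$ were Gaussian and independent of $x$. In particular, in probability,

$$|r^\circ|^2/n\to ER^2,\qquad z\cdot r^\circ/n\to\alpha,\qquad|h^\circ|^2/n\to D. \tag{5.5}$$

Comparing the value of the minimized function at $\hat v$ with its value at $x$ gives

$$|h|^2\le\text{const}\cdot(n+|x|^2+\sigma^2|\xi|^2). \tag{5.6}$$

Hence $|h|^2/n$ is uniformly integrable, and it remains to prove that $|h-h^\circ|^2=o(n)$. Orders of magnitude below are in probability.

In the exact case the gradient at $\hat v$ is $a_nr$ with $a_n>0$. By (5.6), $a_n$ and $\tau_n$ are bounded. By (5.2), (5.4) and (5.5), each of $|r|^2$, $z\cdot r$, $|r^\circ|^2$ and $z\cdot r^\circ$ equals $(1-\delta)n+o(n)$. Consequently

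$$r\cdot h=0,\qquad r^\circ\cdot h^\circ=o(n),\qquad r\cdot h^\circ\ge-o(n),\qquad r^\circ\cdot h\ge-o(n).$$

Thus $(a_nr-r^\circ)\cdot(h-h^\circ)\le o(n)$, and strong convexity gives the result.

In the noisy case the gradient at $(\hat v,\hat t)$ is a positive multiple of $(A^T\lambda,1)$. Hence $\hat t>0$, $|\lambda|=1$ and $f'(\hat v_i)=\hat t\,r_i/(\kappa n)$. For $u\in R^n$ write $\tilde u=(u,-\sqrt n\sigma)$, and put

$$\Phi(u)=\sqrt m\,|\tilde u|-\tilde z\cdot\tilde u,\qquad\Psi(u)=\sum f(x_i+u_i)+\frac{\Phi(u)_+^2}{2\kappa n}.$$

The function $\Psi$ is strongly convex, with a modulus independent of $n$. By (3.2) and (4.3), $\Phi(h)=\hat t$ and $\nabla\Phi(h)=-r$, so $\nabla\Psi(h)=0$.

The last component of $\tilde z$ is $o(\sqrt n)$, by (3.2). Together with (5.5) this gives $\Phi(h^\circ)/n\to\kappa$ and $|\nabla\Phi(h^\circ)+r^\circ|=o(\sqrt n)$. Hence $|\nabla\Psi(h^\circ)|=o(\sqrt n)$, and so $|h-h^\circ|=o(\sqrt n)$. This proves (ii). The last assertion of the theorem follows from (i) and (ii).

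To prove the corollary, fix $n$ and put

$$f_{n,\epsilon}(v)=\min_u\{f_n(u)+|v-u|^2/\epsilon\}+\epsilon|v|^2 .$$

The function $f_{n,\epsilon}(v)$ in the exact case, and $f_{n,\epsilon}(v)+t^2$ in the noisy case, is differentiable and strongly convex. It therefore generates a semiregular rule. As $\epsilon\downarrow0$, the convex objective functions of the corresponding problems epi-converge to that of the original problem. Whenever the latter has a unique minimizer, the minimizers converge to it [Rockafellar and Wets (1998), Chapter 7]. Apply Fatou's lemma and part (i), with $D$ slightly increased. □

**Proof of Theorem 3.** The first assertion follows from (2.3) and Lemma 3(iii).

Let $R\in\mathcal C_0$. As $\mu$ has no atoms other than 0, $R$ is almost surely a function of $X$ on $\{X\ne0\}$. Therefore

$$E\{(Z-R)^2;X\ne0\}=\varepsilon+E\{R^2;X\ne0\}.$$

Let $s_+$ and $s_-$ be the smallest elements of $[0,\infty]$ such that $-s_-\le R\le s_+$ almost surely on $\{X=0\}$. Monotonicity gives $R^2\ge s_+^2$ on $\{X>0\}$ and $R^2\ge s_-^2$ on $\{X<0\}$. On $\{X=0\}$,

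$$(Z-R)^2\ge(Z-s_+)_+^2+(-Z-s_-)_+^2 .$$

This proves that $\rho(0)$ is at least the right side of (3.4). For the reverse inequality, take any finite $s_\pm\ge0$. Let $R$ equal $s_+$ on $\{X>0\}$, $-s_-$ on $\{X<0\}$, and the point of $[-s_-,s_+]$ nearest to $Z$ on $\{X=0\}$. All the preceding inequalities then become equalities.

The corollary follows from Theorem 2(i). □

**Proof of Theorem 4.** (i) With prior guess $u\in R^n$, the error of least squares is the projection of $u-x$ on $\ker A$. Its mean square is $(1-m/n)E|x-u|^2$, whose minimum over $u$ is $(1-m/n)nV$.

Let $\tau_1^2=(1-\delta)V/\delta$, so that the right side of (2.4) equals $\delta$ at $\tau_1$. If $\mu$ is Gaussian, then $E(Z\mid X+\tau Z)$ is affine. Thus (2.4) is an equality for all $\tau>0$, and $\tau_*=\tau_1$.

Conversely, suppose that (2.4) is an equality at $\tau_1$. Then $r_{\tau_1}$ is affine and strictly increasing. By Lemma 3(ii), $X/\tau_1+Z$ is Gaussian, and hence so is $X$. For every other $\mu$ we have $\rho(\tau_1)<\delta$, and upper semicontinuity gives $\tau_*<\tau_1$.

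(ii) Suppose the contrary. By Theorem 2(i), $|h|^2/n\to D_*$ in probability along a subsequence. Since the $I$-divergence is differentiable, $h\ne0$ with probability tending to 1. Lemma 4, applied to (5.2), yields $(X,Z,R)$ with $\tau=\tau_*$ and $E(Z-R)^2\le\delta$.

Here $r_i=a_n\log(\hat v_i/u)$ with $a_n>0$. We may assume that $a_n\to a\in[0,\infty]$ along the chosen outcomes. Then $T=X+\tau(Z-R)$ satisfies, almost surely,

$$\begin{cases}T\ge0,\ R\le0,\ TR=0,&\text{if }a=0,\\ T=ue^{R/a},&\text{if }0<a<\infty,\\ T=u,&\text{if }a=\infty .\end{cases}$$

If $\tau=0$, then $T=X$ is positive and not constant. Hence $a<\infty$ and $R$ is a function of $X$. This gives $E(Z-R)^2\ge1>\delta$, a contradiction.

If $\tau>0$, then in each case $R$ is a nondecreasing function of $T+\tau R=X+\tau Z$. Upper semicontinuity gives $\rho(\tau_*)\ge\delta$, so $R$ is the minimizer in Lemma 3(ii). The case $a=0$ is impossible, because it gives $ER<0$. In the other cases $r_\tau$ is strictly increasing, and so equals $s=-p_\tau'/p_\tau$. By (4.8), this excludes $a=\infty$. Thus

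$$y=s(y)+(u/\tau)\,e^{s(y)/a},\qquad y\in R. \tag{5.7}$$

The Gaussian convolution $p_\tau$ is an entire function, so $s$ is meromorphic and (5.7) holds off its poles. At a pole, the right side would have an essential singularity. Hence $s$ is entire. By (5.7) it is also injective, and therefore affine. But no affine function satisfies (5.7). □
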